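\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\normal}{\mathrm{Normal}}
\newcommand{\pstarto}{\overset{P^*}{\to}}

\title{An Elementary Proof of the Bernstein--von Mises Theorem for Bayesian Double Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the Bernstein--von Mises theorem of DiTraglia and Liu (2025) for Bayesian Double Machine Learning (BDML). The original proof combines a general semiparametric theorem with a posterior contraction rate, matrix concentration, and chaining. We replace all four with one deterministic inequality, which compares the marginal likelihood of the causal effect to the likelihood that would apply if the nuisance coefficients were known. The inequality follows from convexity and a change of scale. We obtain the same normal approximation, in total variation, under weaker assumptions: the controls may have any distribution, their number needs no lower bound, the errors need not be normal, and the shrinkage prior may be log-concave rather than normal.
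\end{abstract}

\section{Introduction}

A researcher who adjusts for many control variables will often want to shrink their coefficients. Done carelessly, this distorts the estimated treatment effect \citep{hahn}. The Bayesian Double Machine Learning (BDML) method of \citet{dl} responds by shrinking the coefficients of two \emph{reduced form} regressions, one for the outcome and one for the treatment, much as Frequentist double machine learning does \citep{dml}. The Frequentist case for BDML credible intervals rests on a Bernstein--von Mises (BvM) theorem, given in Section 5.4 of \citet{dl}. With known error variances and $p=o(\sqrt n)$ controls, it says that the posterior for the causal effect is close in total variation to a normal distribution centered at an efficient estimator.

In this paper, we prove that theorem from first principles. Consider an \emph{oracle} who is told the true reduced form coefficients. The oracle's likelihood for the causal effect is exactly proportional to the normal density in the theorem, so the task is to show that integrating over the coefficients makes little difference. Two observations accomplish this. First, moving the causal effect by $t$ changes the exponent in the relevant integral by a \emph{factor} of $1+O(|t|)$, whatever the values of the coefficients. Second, because the exponent is convex, such a factor changes the logarithm of the integral by only $O_p(p|t|)$. For $t$ of order $1/\sqrt n$, this is negligible. Both bounds have versions that hold on the entire parameter space, so we never need to find out where the posterior for the coefficients concentrates.

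The closest earlier work is the original proof, which is the only one we know. It proceeds by checking the conditions of a general theorem of \citet{walker}, who showed that independent priors in the parametrization of \citet{robinson} lead to the oracle limit. The check invokes a contraction rate for the nuisance posterior, bounds the eigenvalues of the design with a matrix Bernstein inequality, and controls two empirical processes through covering numbers and Dudley's integral. We keep the parametrization but use neither Walker's theorem nor any of these tools. The hypotheses that served them, namely sub-Gaussian controls, bounded eigenvalues and $\log n=o(\sqrt p)$, can therefore be dropped. Walker's theorem also covers nonparametric priors, which we do not consider.

Our argument has several other antecedents. Analyzing the integrated likelihood first and then treating the remaining problem as parametric is the strategy of \citet{bk}. Ratios of nuisance integrals are commonly handled by a change of variables, usually a shift \citep{cr}; ours is a dilation. The dependence of $\int e^{-\kappa G}$ on $\kappa$ for convex $G$ is well studied in convex geometry \citep{kv,fmw}, and Lemma~\ref{lem:scale} is an elementary inequality of that kind for which we claim no novelty. Our contribution is to pair it with a multiplicative comparison of the exponents. For BvM results in regressions of growing dimension, see \citet{ghosal}, \citet{bontemps} and \citet{yang}, the last two of whom also split the likelihood by an orthogonal projection. Among recent general approaches, \citet{rosa} uses Stein's method on posterior contraction sets to obtain bounded-Lipschitz approximations, and \citet{brunel} treats log-concave posteriors. The BDML posterior need not be log-concave, and we use convexity only with the causal effect held fixed.

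Section~\ref{sec:model} sets out the model, Section~\ref{sec:oracle} states the comparison with the oracle, and Section~\ref{sec:asymptotics} states the BvM theorem. Appendix~\ref{append:proofs} contains complete proofs, none of which relies on the works cited above.

\section{The Model}
\label{sec:model}

We observe an $n$-vector of outcomes $Y$, an $n$-vector of treatments $D$, and an $(n\times p)$ matrix of controls $X$, with $p\ge1$. Under the true distribution $P^*$,
\begin{equation}
  Y=X\delta^*+U,\qquad D=X\gamma^*+V,\qquad U=\alpha^*V+\varepsilon.
  \label{eq:model}
\end{equation}
This is the reduced form of $Y=\alpha^*D+X\beta^*+\varepsilon$, where $\beta^*=\delta^*-\alpha^*\gamma^*$ and $\alpha^*$ is the causal effect. Collect the coefficients in $\theta\equiv(\delta,\gamma)\in\R^{2p}$ and define the residuals
\[
  V(\theta)\equiv D-X\gamma,\qquad
  \varepsilon(\alpha,\theta)\equiv Y-X\delta-\alpha V(\theta),
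\]
so that $V(\theta^*)=V$ and $\varepsilon(\alpha^*,\theta^*)=\varepsilon$. BDML models $(U_i,V_i)$ as bivariate normal, with $\alpha$ equal to the slope in the regression of $U_i$ on $V_i$. When the variances $\sigma_\varepsilon^2,\sigma_V^2>0$ of $\varepsilon_i$ and $V_i$ are known, the likelihood is proportional to
\begin{equation}
  L(\alpha,\theta)\equiv\exp\left\{-\frac{\|\varepsilon(\alpha,\theta)\|^2}{2\sigma_\varepsilon^2}-\frac{\|V(\theta)\|^2}{2\sigma_V^2}\right\},
  \label{eq:likelihood}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

The parameters $\alpha$ and $\theta$ are independent \emph{a priori}. We write $\Pi$ for the prior on $\alpha$ and take the prior density of $\theta$ to be proportional to $e^{-J(\theta)}$. \textbf{Throughout, $J\colon\R^{2p}\to[0,\infty)$ is convex and $e^{-J}$ is integrable.} \citet{dl} use independent $\normal_p(0,\I_p/\tau_\delta)$ and $\normal_p(0,\I_p/\tau_\gamma)$ priors, which is the case
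\begin{equation}
  J(\theta)=\tfrac12\tau_\delta\|\delta\|^2+\tfrac12\tau_\gamma\|\gamma\|^2.
  \label{eq:ridge}
\end{equation}
With $W\equiv(Y,D)$, the marginal posterior for the causal effect is
\begin{equation}
  P(d\alpha\mid X,W)\propto m(\alpha)\,\Pi(d\alpha),\qquad
  m(\alpha)\equiv\int L(\alpha,\theta)e^{-J(\theta)}\,d\theta.
  \label{eq:posterior}
\end{equation}

\section{Comparison with the Oracle Likelihood}
\label{sec:oracle}

An oracle who knew $\theta^*$ would use $L(\alpha,\theta^*)$ in place of $m(\alpha)$. Since $\varepsilon(\alpha,\theta^*)=\varepsilon-(\alpha-\alpha^*)V$, completing the square shows that, for $V\neq0$,
\begin{equation}
  L(\alpha,\theta^*)\propto\exp\left\{-\frac{(\alpha-a_n)^2}{2s_n^2}\right\},\qquad
  a_n\equiv\alpha^*+\frac{V'\varepsilon}{\|V\|^2},\qquad
  s_n\equiv\frac{\sigma_\varepsilon}{\|V\|}.
  \label{eq:oracle}
\end{equation}

To compare the two likelihoods, let $P_X$ be the orthogonal projection onto the column space of $X$, which need not have full rank. The coefficients affect the residuals only within this space, so the part of the negative log posterior that involves $\theta$ is
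\begin{equation}
  G_\alpha(\theta)\equiv\frac{\|P_X\varepsilon(\alpha,\theta)\|^2}{2\sigma_\varepsilon^2}+\frac{\|P_XV(\theta)\|^2}{2\sigma_V^2}+J(\theta).
  \label{eq:G}
\end{equation}
For each $\alpha$ this is a nonnegative convex function of $\theta$. Its value at the truth,
\begin{equation}
  g\equiv G_{\alpha^*}(\theta^*)=\frac{\|P_X\varepsilon\|^2}{2\sigma_\varepsilon^2}+\frac{\|P_XV\|^2}{2\sigma_V^2}+J(\theta^*),
  \label{eq:g}
\end{equation}
is typically of order $p$ rather than $n$, because the errors have been projected onto at most $p$ dimensions. We need one fact about convex functions. Write $Z(G)\equiv\int e^{-G(\theta)}\,d\theta\in(0,\infty]$.

\begin{lem}[Change of scale]
\label{lem:scale}
Let $G\colon\R^k\to[0,\infty)$ be convex. For any $\theta^*\in\R^k$ and $\kappa\ge1$,
\[
  Z(G)\le e^{(\kappa-1)[k+G(\theta^*)]}\,Z(\kappa G).
\]
\end{lem}

Since $G_\alpha$ lies between two multiples of $G_{\alpha^*}$, the lemma yields the following bound. It holds for every dataset and involves no asymptotics.

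\begin{pro}[Marginal vs.\ oracle likelihood]
\label{pro:compare}
Let $c\equiv\sigma_V/\sigma_\varepsilon$. For every $\alpha\in\R$,
\[
  \frac{m(\alpha)}{m(\alpha^*)}=\frac{L(\alpha,\theta^*)}{L(\alpha^*,\theta^*)}\,e^{r(\alpha)},
  \quad\text{where}\quad
  |r(\alpha)|\le2(p+g)\left[c|\alpha-\alpha^*|+c^2(\alpha-\alpha^*)^2\right].
\]
\end{pro}

\section{Asymptotic Properties}
\label{sec:asymptotics}

\subsection{Assumptions}

We let $p$, $\theta^*$ and $J$ vary with $n$, and hold $\alpha^*$, $\sigma_\varepsilon$, $\sigma_V$ and $\Pi$ fixed. Our first assumption bounds the second moments of the errors and requires the treatment to have variation that the controls do not explain. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{assump}[Errors]
\label{assump:errors}
The data satisfy \eqref{eq:model}, where
\begin{enumerate}[(i)]
  \item $\E[VV'\mid X]\preceq K\I_n$ and $\E[\varepsilon\varepsilon'\mid X,V]\preceq K\I_n$ for a constant $K$;
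  \item $n/\|V\|^2=O_p(1)$.
\end{enumerate}
\end{assump}

The second assumption concerns the prior for the causal effect. Part (ii) is automatic for a proper prior, and is stated in this form so that a flat prior is covered as well.

\begin{assump}[Prior for $\alpha$]
\label{assump:prior}
\mbox{}
\begin{enumerate}[(i)]
  \item On a neighborhood of $\alpha^*$, $\Pi$ has a continuous and positive density $\pi$;
  \item $\int(1+\alpha^2)^{-1}\,\Pi(d\alpha)<\infty$.
\end{enumerate}
\end{assump}

The last assumption limits both the number of controls and the penalty that the prior assigns to the true coefficients.

\begin{assump}[Rate Restriction]
\label{assump:rate}
$p+J(\theta^*)=o(\sqrt n)$.
\end{assump}

\subsection{Bernstein--von Mises theorem}

For probability measures $Q_1$ and $Q_2$, let $\|Q_1-Q_2\|_{TV}\equiv\sup_A|Q_1(A)-Q_2(A)|$.

\begin{pro}[Bernstein--von Mises theorem]
\label{pro:bvm}
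Under Assumptions \ref{assump:errors}--\ref{assump:rate}, the posterior \eqref{eq:posterior} is proper with probability tending to one, and
\[
  \left\|P(\alpha\in\cdot\mid X,W)-\normal(a_n,s_n^2)\right\|_{TV}\pstarto0.
\]
\end{pro}

The theorem of \citet{dl} is a special case. We state it in their notation, retaining only those of their hypotheses that are needed.

\begin{cor}[BvM: the setting of DiTraglia and Liu]
\label{cor:dl}
Suppose that, given $X$, the pairs $(U_i,V_i)$ are iid $\normal_2(0,\Sigma^*)$ for a fixed positive definite $\Sigma^*$. Let $\alpha^*=\Sigma^*_{12}/\Sigma^*_{22}$, and let $\sigma_V^2=\Sigma^*_{22}$ and $\sigma_\varepsilon^2=\Sigma^*_{11}-(\Sigma^*_{12})^2/\Sigma^*_{22}$ be known. Suppose that $\|\delta^*\|$ and $\|\gamma^*\|$ are bounded, that $J$ is given by \eqref{eq:ridge} with $\tau_\delta,\tau_\gamma=O(p)$, and that $\Pi$ is a probability measure with a continuous, positive density near $\alpha^*$. If $p=o(\sqrt n)$, then
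\[
  \left\|P(\alpha\in\cdot\mid X,W)-\normal\left(\alpha^*+\frac{\tilde\Delta_n^*}{\sqrt n},\,\frac1n\tilde I_n(\gamma^*)^{-1}\right)\right\|_{TV}\pstarto0,
\]
where $\tilde I_n(\gamma)\equiv\frac1n\sum_{i=1}^n(D_i-X_i'\gamma)^2/\sigma_\varepsilon^2$ and
\[
  \tilde\Delta_n^*\equiv\tilde I_n(\gamma^*)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\frac{[Y_i-\alpha^*(D_i-X_i'\gamma^*)-X_i'\delta^*](D_i-X_i'\gamma^*)}{\sigma_\varepsilon^2}.
\]
\end{cor}

\begin{rem}[BvM: conditions that are not needed]
The original statement also assumes that the $X_i$ are iid and sub-Gaussian, that the eigenvalues of their covariance matrix are bounded away from zero and infinity and have a limiting distribution, that $\tau_\delta$ and $\tau_\gamma$ are at least of order $p$, and that $\log n=o(\sqrt p)$. None of these is used here. Nor is conjugacy: if $\|\theta^*\|$ is bounded and $p=o(\sqrt n)$, the Laplace prior $J(\theta)=\lambda\|\theta\|_1$ with $\lambda=O(\sqrt p)$ satisfies Assumption~\ref{assump:rate}, because $J(\theta^*)\le\lambda\sqrt{2p}\,\|\theta^*\|=O(p)$.
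\end{rem}

\begin{rem}[BvM: coverage with non-normal errors]
In addition to Assumptions \ref{assump:errors}--\ref{assump:rate}, suppose that the $(\varepsilon_i,V_i)$ are iid from a fixed distribution with $\E[\varepsilon_i\mid V_i]=0$ and $\E[\varepsilon_i^2\mid V_i]=\sigma_\varepsilon^2$. Then $(a_n-\alpha^*)/s_n=V'\varepsilon/(\sigma_\varepsilon\|V\|)$ is asymptotically standard normal, by the central limit theorem and the law of large numbers. By Proposition~\ref{pro:bvm}, the posterior distribution function at $\alpha^*$ equals $\Phi((\alpha^*-a_n)/s_n)+o_p(1)$, which is asymptotically uniform. Equal-tailed credible intervals therefore attain their nominal coverage in the limit.
\end{rem}

\begin{rem}[BvM: scope]
Like the original theorem, Proposition~\ref{pro:bvm} treats the error variances as known and requires $p=o(\sqrt n)$. The separate expansion of the posterior mean in \citet{dl}, which concerns an unknown covariance matrix and larger $p$, is not addressed here.
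\end{rem}

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{append:proofs}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
Let $T\theta\equiv\kappa^{-1}\theta+(1-\kappa^{-1})\theta^*$. By convexity, $\kappa G(T\theta)\le G(\theta)+(\kappa-1)G(\theta^*)$. Since $T$ has Jacobian $\kappa^{-k}$,
\[
  Z(G)\le e^{(\kappa-1)G(\theta^*)}\int e^{-\kappa G(T\theta)}\,d\theta
  =e^{(\kappa-1)G(\theta^*)}\,\kappa^k\,Z(\kappa G).
\]
Now use $\kappa\le e^{\kappa-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:compare}]
Neither $(\I_n-P_X)V(\theta)$ nor $(\I_n-P_X)\varepsilon(\alpha,\theta)$ depends on $\theta$. By Pythagoras' theorem, $L(\alpha,\theta)e^{-J(\theta)}$ therefore equals $e^{-G_\alpha(\theta)}$ times a positive factor that is free of $\theta$. This factor cancels in the ratio
\[
  \frac{m(\alpha)}{L(\alpha,\theta^*)e^{-J(\theta^*)}}=e^{G_\alpha(\theta^*)}Z(G_\alpha),
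\]
where $Z(G_\alpha)<\infty$ because $G_\alpha\ge J$. Dividing by the same expression at $\alpha^*$ gives
\begin{equation}
  r(\alpha)=\left[G_\alpha(\theta^*)-g\right]+\log\frac{Z(G_\alpha)}{Z(G_{\alpha^*})}.
  \label{eq:r}
\end{equation}

Let $u\equiv c(\alpha-\alpha^*)$ and $\kappa\equiv1+|u|+u^2$. For any vectors $x$ and $y$, the inequality $2|x'y|\le\|x\|^2+\|y\|^2$ implies
\[
  \|x\pm uy\|^2+\|y\|^2\le\kappa\left(\|x\|^2+\|y\|^2\right).
\]
Take $y=P_XV(\theta)/\sigma_V$. The vectors $P_X\varepsilon(\alpha^*,\theta)/\sigma_\varepsilon$ and $P_X\varepsilon(\alpha,\theta)/\sigma_\varepsilon$ differ by $uy$, so either can serve as $x$. Since $J\ge0$, we obtain
\begin{equation}
  \kappa^{-1}G_{\alpha^*}(\theta)\le G_\alpha(\theta)\le\kappa\,G_{\alpha^*}(\theta)\quad\text{for all }\theta.
  \label{eq:sandwich}
\end{equation}

At $\theta=\theta^*$, this shows that the first term of \eqref{eq:r} is at most $(\kappa-1)g$ in absolute value. For the second term, combine \eqref{eq:sandwich} with Lemma~\ref{lem:scale}, applied with $k=2p$ to $G_{\alpha^*}$ and then to $\kappa^{-1}G_{\alpha^*}$:
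\begin{align*}
  Z(G_\alpha)&\ge Z(\kappa G_{\alpha^*})\ge e^{-(\kappa-1)(2p+g)}Z(G_{\alpha^*}),\\
  Z(G_\alpha)&\le Z(\kappa^{-1}G_{\alpha^*})\le e^{(\kappa-1)(2p+g)}Z(G_{\alpha^*}).
\end{align*}
Adding the bounds on the two terms gives $|r(\alpha)|\le2(p+g)(\kappa-1)$, as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:bvm}]
We show that the posterior and the normal distribution share almost all of their mass. By Assumption~\ref{assump:errors}(ii), we may work on the event $V\ne0$. Define
\[
  w\equiv\sqrt{(a_n-\alpha^*)^2+s_n^2},\qquad
  \eta\equiv2(p+g)(cw+c^2w^2).
\]

\medskip
\noindent\textbf{Part 1: The remainder.}
Since $\operatorname{tr}(P_X)\le p$, Assumption~\ref{assump:errors}(i) gives
\[
  \E\|P_X\varepsilon\|^2\le Kp,\qquad
  \E\|P_XV\|^2\le Kp,\qquad
  \E(V'\varepsilon)^2\le K\,\E\|V\|^2\le K^2n.
\]
By Markov's inequality and Assumptions \ref{assump:errors}(ii) and \ref{assump:rate}, it follows that $p+g=o_p(\sqrt n)$, $w=O_p(1/\sqrt n)$ and $1/s_n=O_p(\sqrt n)$. Hence
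\begin{equation}
  \eta\pstarto0,\qquad w\pstarto0,\qquad w^2/s_n\pstarto0.
  \label{eq:small}
\end{equation}
From here on we work on the event $\eta\le1/4$, whose probability tends to one.

Let $\phi$ be the $\normal(a_n,s_n^2)$ density and write $z\equiv(\alpha-a_n)/s_n$. Applying Cauchy--Schwarz to $\alpha-\alpha^*=(a_n-\alpha^*)+s_nz$ gives
\begin{equation}
  (\alpha-\alpha^*)^2\le w^2(1+z^2),
  \label{eq:cs}
\end{equation}
and thus also $|\alpha-\alpha^*|\le w(1+z^2)$. By \eqref{eq:posterior}, \eqref{eq:oracle} and Proposition~\ref{pro:compare},
\begin{equation}
  P(d\alpha\mid X,W)\propto\phi(\alpha)e^{r(\alpha)}\,\Pi(d\alpha),\qquad
  |r(\alpha)|\le\eta(1+z^2).
  \label{eq:tilt}
\end{equation}

\medskip
\noindent\textbf{Part 2: The normalizing constant.}
Fix $\rho>0$ small enough that $B\equiv[\alpha^*-\rho,\alpha^*+\rho]$ lies in the neighborhood from Assumption~\ref{assump:prior}(i). Let $\pi_-$ and $\pi_+$ be the minimum and maximum of $\pi$ on $B$. Using $\eta\le1/4$ and $e<2\pi$, then $e^{-x}\le1/x$, and then \eqref{eq:cs}, we have for $\alpha\notin B$
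\[
  \phi(\alpha)e^{r(\alpha)}\le\frac{e^{-(1+z^2)/4}}{s_n}\le\frac{4}{s_n(1+z^2)}\le\frac{4w^2}{s_n(\alpha-\alpha^*)^2}.
\]
On $B$ we use \eqref{eq:tilt} and the normal integral $\int\phi(\alpha)e^{\eta z^2}d\alpha=(1-2\eta)^{-1/2}$. Together these give
\[
  \int\phi\,e^{r}\,d\Pi\le M\equiv\frac{\pi_+e^{\eta}}{\sqrt{1-2\eta}}+\frac{4w^2}{s_n}\int_{B^c}\frac{\Pi(d\alpha)}{(\alpha-\alpha^*)^2}.
\]
The last integral is a finite constant by Assumption~\ref{assump:prior}(ii). The posterior is therefore proper, $M\ge\pi_+$, and $M\pstarto\pi_+$ by \eqref{eq:small}.

\medskip
\noindent\textbf{Part 3: The common mass.}
Consider the measure
\[
  \mu(d\alpha)\equiv\frac{\pi_-}{M}\,\phi(\alpha)\,e^{-\eta(1+z^2)}\,\mathbf 1\{\alpha\in B\}\,d\alpha.
\]
It lies below the posterior by \eqref{eq:tilt} and Part 2, and below $\normal(a_n,s_n^2)$ because $\pi_-\le M$. Two probability measures that both lie above $\mu$ differ on any set by at most $1-\mu(\R)$. Under $\phi$, the mean of $1+z^2$ is $2$ and the mean of $(\alpha-\alpha^*)^2$ is $w^2$, so $B^c$ has probability at most $w^2/\rho^2$. Using $e^{-x}\ge1-x$, we conclude that
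\[
  \left\|P(\alpha\in\cdot\mid X,W)-\normal(a_n,s_n^2)\right\|_{TV}
  \le1-\frac{\pi_-}{M}\left(1-2\eta-\frac{w^2}{\rho^2}\right)
  \pstarto1-\frac{\pi_-}{\pi_+}.
\]
The left-hand side does not depend on $\rho$. Since $\pi$ is continuous and positive at $\alpha^*$, the limit on the right can be made arbitrarily small by the choice of $\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dl}]
Given $X$, the vectors $\varepsilon=U-\alpha^*V$ and $V$ are jointly normal and uncorrelated, hence independent, with distributions $\normal_n(0,\sigma_\varepsilon^2\I_n)$ and $\normal_n(0,\sigma_V^2\I_n)$. Assumption~\ref{assump:errors}(i) thus holds with $K=\max(\sigma_\varepsilon^2,\sigma_V^2)$, and (ii) holds by the law of large numbers. Assumption~\ref{assump:prior} holds by hypothesis. The function $J$ in \eqref{eq:ridge} is convex and nonnegative, $e^{-J}$ is integrable, and $J(\theta^*)=O(p)$, which gives Assumption~\ref{assump:rate}. Finally, $\tilde I_n(\gamma^*)=\|V\|^2/(n\sigma_\varepsilon^2)$ and $\tilde\Delta_n^*=\sqrt n\,V'\varepsilon/\|V\|^2$. The normal distribution in the corollary is therefore exactly $\normal(a_n,s_n^2)$, and Proposition~\ref{pro:bvm} applies.
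\end{proof}

\end{document}
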